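\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\title{\Large A short proof of uniqueness in inverse optimal stopping\\
under a sharp non-degeneracy condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that we observe the values $V(\theta)$ of a family of one-sided stopping
problems for an unknown diffusion, together with an indifference index, which tells
us for which parameter a given threshold is optimal. A theorem of Klimmek asserts
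that these data determine the diffusion on the set of optimal thresholds. We give a
proof that uses one inequality and the product rule, and needs no smoothness of the
scale function or speed measure. We work on any open interval of thresholds and
assume, as Klimmek's formula requires, that $V'\neq0$ along the index (a dense set
of thresholds suffices). The assertion needs a correction: uniqueness holds if and
only if an explicit function of the data has no zero, and this can fail for analytic
data. The condition holds whenever the running reward is strictly monotone and there
is no killing.

\smallskip\noindent{\small{\bf AMS MSC 2010}: 60G40; 60J60}
\end{abstract}

\section{Introduction}

An agent collects a discounted running reward from a one-dimensional diffusion until
a time of her choosing, and then receives a terminal reward. The rewards depend on a
parameter. In the forward problem the diffusion is known, and we seek the value and
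the best stopping rule for each parameter. In the inverse problem the values are
known, and we seek the diffusion.

Ekstr\"om and Hobson \cite{EH} solve the inverse problem for perpetual puts. Hobson
and Klimmek \cite{HK} treat general terminal rewards for diffusions in natural scale,
and observe in their Section~6 that uniqueness is lost if the scale is also unknown.
Klimmek \cite{K} adds a running reward and an indifference index. His main result,
Theorem~4.16, states that a consistent index determines the diffusion on the set of
optimal thresholds. (All references to \cite{K} are to the arXiv version.) We know of
no other proof of it. In a related problem with different data, Newton and Vega Coso
\cite{NV} recover two smooth coefficients from exit probabilities under resetting.

The argument in \cite{K} has two stages. The first expresses two functions, solving
a homogeneous and an inhomogeneous second-order equation, in terms of the data. It
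uses a characterisation of optimal thresholds, an envelope theorem for compact choice
sets \cite[Corollary~4]{MS} and two lemmas derived from a logarithmic transform; the
index itself is introduced through supermodularity and generalised convex duality.
The second stage is the assertion, made without proof, that the two equations
determine the scale function and the speed measure.

This article replaces the first stage by the remark that the value dominates the
payoff of each fixed threshold. For the second stage we encode scale and speed in a
single monotone function. The product rule gives a linear first-order equation for
that function, which can be solved explicitly. The whole proof takes about half a
page and uses no result of \cite{K}.

The computation involves one division, by a function $D$ of the data. The
unqualified statement of \cite[Theorem~4.16]{K} is false when $D$ has a zero
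(Proposition~\ref{p:sharp} and Example~\ref{ex:sticky}), so we do not prove it
verbatim. We prove it in every case in which it is true, subject to the condition
$V'\ne0$ that is implicit in its formulae. That condition cannot simply be dropped
either (Example~\ref{ex:flat}).

Several ingredients are classical. The tangency argument is the elementary envelope
principle, as in \cite[Theorem~1]{MS}. The first-order equation is solved in the way
that a distribution is recovered from a truncated mean or a hazard measure; see Kotz
and Shanbhag \cite{KS} and Gill and Johansen \cite{GJ}. For completeness we also
prove the forward result of \cite{K}, with its hypotheses made explicit. There we
claim no new method: we combine the ratio argument of Beibel and Lerche \cite{BL}
with the exchange argument of Topkis \cite{T}, as do \cite{HK,K}.

\section{The forward and inverse problems}

Let $X$ be a regular diffusion on an interval $I$, with no killing in the interior
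$I^\circ$. Its scale function $s$ is continuous and strictly increasing. Its speed
measure $m$ is locally finite on $I^\circ$ and charges every open subinterval, and
its generator is $\frac12\frac{d}{dm}\frac{d}{ds}$. The end-points may be
inaccessible, absorbing, killing or reflecting. The starting point $X_0$ is fixed and
not absorbing, $H_x$ is the hitting time of $x$, and $\rho>0$ is a discount rate.

Let $\Theta$ be an interval, and let $G(x,\theta)$ and $c(x,\theta)$ be real-valued
and Borel in $x$. We assume throughout that
\begin{equation}\label{eq:int}
\E_x\int_0^\infty e^{-\rho t}|c(X_t,\theta)|\,dt<\infty
\qquad(x\in I,\ \theta\in\Theta),
\end{equation}
and we set $R(x,\theta)=\E_x\int_0^\infty e^{-\rho t}c(X_t,\theta)\,dt$ and $U=G-R$.
No reward is paid after killing or at time $\infty$. By the strong Markov property,
the payoff of a stopping time $\tau$ is
\begin{equation}\label{eq:payoff}
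\E_{X_0}\Big[\int_0^\tau e^{-\rho t}c(X_t,\theta)\,dt
+e^{-\rho\tau}G(X_\tau,\theta)\Big]
=R(X_0,\theta)+\E_{X_0}\big[e^{-\rho\tau}U(X_\tau,\theta)\big].
\end{equation}
The value $V(\theta)$ is the supremum of the payoffs that are defined. We call $\tau$
\emph{optimal} if its payoff is finite and equals $V(\theta)$.

We use the following textbook facts; see \cite[Chapter~II]{BS} and
\cite[Chapter~4]{IM}. The third is needed only to prove non-uniqueness.

\begin{itemize}
\item[(F1)] There is a continuous, strictly increasing $\varphi\geq0$ on $I$ with
$\varphi(X_0)=1$ and $\E_x[e^{-\rho H_y}]=\varphi(x)/\varphi(y)$ for $x<y$. The
process $e^{-\rho t}\varphi(X_t)$ is a supermartingale.

\item[(F2)] On $I^\circ$, each of $f=\varphi$ and $f=R(\cdot,\theta)$ satisfies
$df=f^+ds$, where the right derivative $f^+$ with respect to $s$ is right-continuous
and locally of bounded variation. As measures,
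\begin{equation}\label{eq:ode}
d\varphi^+=2\rho\varphi\,dm,\qquad dR^+=2(\rho R-c)\,dm.
\end{equation}

\item[(F3)] Two solutions of $df^+=2\rho f\,dm$ that agree on an open subinterval
agree on $I^\circ$. For $z\in I^\circ$, the measure
$\int_0^\infty e^{-\rho t}\,\mathbb P_z(X_t\in dy)\,dt$ is, away from absorbing
end-points, a positive constant multiple of $\E_y[e^{-\rho H_z}]\,m(dy)$.
\end{itemize}

By (F1), the threshold strategy $H_x$, for $x\in I$ with $x\ge X_0$, has payoff
\begin{equation}\label{eq:threshold}
R(X_0,\theta)+\frac{U(x,\theta)}{\varphi(x)}.
\end{equation}
Let $M(\theta)=\sup_{x\geq X_0}U(x,\theta)/\varphi(x)$, and let $X^*(\theta)$ be the
set of $x\geq X_0$ that attain this supremum. As in \cite{K}, we consider one-sided
stopping above $X_0$. Stopping below $X_0$ follows by reflection.

\begin{assumption}\label{a:one}
For every $\theta$ we have $M(\theta)>0$ and, if $M(\theta)<\infty$, then
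$U(x,\theta)\leq M(\theta)\varphi(x)$ also for $x<X_0$.
\end{assumption}

This corresponds to Assumption~2.5 and condition (i) of Proposition~4.10 in
\cite{K}. See also Remark~\ref{r:one}.

\subsection{Summary of the results}

\noindent{\bf The forward problem:} {\it Suppose that Assumption~\ref{a:one} holds
and that $U$ is log-supermodular and upper semicontinuous in $x$. Then a threshold
$x^*(\theta)$, non-decreasing in $\theta$, is optimal on an initial segment of
$\Theta$, and no stopping time is optimal beyond that segment. At interior points of
the segment,
\[
V'(\theta)=R_\theta(X_0,\theta)
+\frac{U_\theta(x^*(\theta),\theta)}{\varphi(x^*(\theta))}
\]
whenever these derivatives exist.}

\medskip
The term $R_\theta(X_0,\theta)$ vanishes if $c$ does not depend on $\theta$. It is
omitted in the summary of \cite{K}, but accounted for in Proposition~3.7 there.

\medskip
\noindent{\bf The inverse problem:} {\it Let $c$ be independent of $\theta$, and let
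$V$ and $G$ be differentiable in $\theta$. Let $\theta^*$ be a consistent index on an
open interval $J$, with values interior to $\Theta$ and $V'(\theta^*)\neq0$. Then
$\varphi$ and $g=R-R(X_0)\varphi$ are given on $J$ by
\[
\varphi(x)=\frac{G_\theta(x,\theta^*(x))}{V'(\theta^*(x))},\qquad
g(x)=G(x,\theta^*(x))-\varphi(x)V(\theta^*(x)).
\]
The diffusion is determined on $J$ if and only if
$D=\rho\,(g-\varphi\,d^+g/d\varphi)-c$ has no zero in $J$.}

\section{The forward problem: optimal thresholds}

The proof of Theorem~\ref{t:main} does not depend on this section.

\begin{lemma}\label{l:value}
Under Assumption~\ref{a:one}, $V(\theta)=R(X_0,\theta)+M(\theta)$. A threshold
$x\geq X_0$ is optimal if and only if $x\in X^*(\theta)$. If $X^*(\theta)$ is empty,
no stopping time is optimal.
\end{lemma}

\begin{proof}
Fix $\theta$. By \eqref{eq:threshold}, $V\geq R(X_0)+M$, which settles the case
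$M=\infty$. If $M<\infty$, then for every $\tau$
\[
\E_{X_0}[e^{-\rho\tau}U(X_\tau)]\leq M\,\E_{X_0}[e^{-\rho\tau}\varphi(X_\tau)]\leq M.
\]
This gives the first two claims. If $\tau$ is optimal, both inequalities are
equalities. Since $\varphi<1$ below $X_0$, the second equality shows that
$\{\tau<\infty,\ X_\tau\geq X_0\}$ has positive probability. The first shows that
$X_\tau\in X^*(\theta)$ almost surely on this event.
\end{proof}

Put $F=\max(U,0)/\varphi$ for $x\geq X_0$. If $U$ is positive and log-supermodular,
then
\begin{equation}\label{eq:super}
F(x',\theta)F(x,\theta')\leq F(x,\theta)F(x',\theta')
\qquad(X_0\leq x<x',\ \theta<\theta'),
\end{equation}
and this inequality is all that we need.

\begin{proposition}
Suppose that Assumption~\ref{a:one} and \eqref{eq:super} hold, and that $U$ is upper
semicontinuous in $x$. Then $\Theta_0=\{\theta:X^*(\theta)\neq\emptyset\}$ is a
possibly empty initial segment of $\Theta$, and $x^*(\theta)=\min X^*(\theta)$ is
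non-decreasing on $\Theta_0$. If $\theta$ is interior to $\Theta$, $x\in X^*(\theta)$,
and $V$, $R(X_0,\cdot)$ and $U(x,\cdot)$ are differentiable at $\theta$, then
$V'(\theta)=R_\theta(X_0,\theta)+U_\theta(x,\theta)/\varphi(x)$.
\end{proposition}

\begin{proof}
The minimum exists by semicontinuity. Let $\theta<\theta'$ with $\theta'\in\Theta_0$,
and let $z=x^*(\theta')$. For $y>z$,
\[
F(y,\theta)F(z,\theta')\leq F(z,\theta)F(y,\theta')\leq F(z,\theta)F(z,\theta').
\]
As $F(z,\theta')>0$, we get $F(y,\theta)\leq F(z,\theta)$. So $F(\cdot,\theta)$
attains its supremum $M(\theta)>0$ on the compact interval $[X_0,z]$. Hence
$\theta\in\Theta_0$ and $x^*(\theta)\leq z$. For the last claim, $V$ minus the payoff
\eqref{eq:threshold} is a non-negative function of the parameter that vanishes at
$\theta$, so its derivative vanishes there.
\end{proof}

\begin{remark}\label{r:one}
The bound $U\leq M\varphi$ in Assumption~\ref{a:one} is necessary for a threshold
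$z>X_0$ to be optimal. Indeed, then $M=U(z)/\varphi(z)$. For $y<X_0$ and
$\tau=H_y\wedge H_z$, the strong Markov property and (F1) give
$\E_{X_0}[e^{-\rho\tau}\varphi(X_\tau)]=1$. The payoff of $\tau$ minus that of $H_z$
is therefore $(U(y)-M\varphi(y))\,\E_{X_0}[e^{-\rho H_y};H_y<H_z]$, and the last
factor is positive.
\end{remark}

\section{The inverse problem}

\subsection{Setup}

The data are $\rho$, $X_0$, a running reward $c=c(x)$, and functions $V(\theta)$ and
$G(x,\theta)$ that are differentiable in $\theta$. A \emph{solution} is a diffusion
that satisfies \eqref{eq:int} and Assumption~\ref{a:one} and has value function $V$.

Let $J\subset(X_0,\infty)$ be an open interval and let $\theta^*:J\to\Theta$. A
solution \emph{has index} $\theta^*$ if $J\subset I$ and, for every $x\in J$, the time
$H_x$ is optimal for the parameter $\theta^*(x)$. The index is \emph{consistent} if
there is such a solution. Two solutions \emph{agree on} $J$ if $d\tilde s=k^{-1}ds$
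and $\tilde m=km$ on $J$ for a constant $k>0$, that is, if they have the same
dynamics in $J$.

Since the equations \eqref{eq:ode} are local, we read uniqueness `on $X^*(\Theta)$'
in \cite{K} as agreement on each open interval contained in that set. The index of
\cite{K} is the inverse of a monotone choice of optimal thresholds. On such an
interval it is an index in our sense, and its values are interior to $\Theta$. The
proof in \cite{K} divides by $V'(\theta^*(x))$ for every $x$. We need a little less.

\begin{assumption}\label{a:dense}
For $x$ in a dense subset $J_0$ of $J$, the parameter $\theta^*(x)$ is interior to
$\Theta$ and $V'(\theta^*(x))\neq0$.
\end{assumption}

\subsection{Recovering the diffusion from the index}

\begin{theorem}\label{t:main}
Let $\theta^*$ be a consistent index on $J$ that satisfies Assumption~\ref{a:dense}.
\begin{enumerate}
\item[i)] All solutions with index $\theta^*$ have the same functions $\varphi$ and
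$g=R-R(X_0)\varphi$ on $J$. These are the continuous extensions from $J_0$ of
\begin{equation}\label{eq:formulae}
\varphi(x)=\frac{G_\theta(x,\theta^*(x))}{V'(\theta^*(x))},\qquad
g(x)=G(x,\theta^*(x))-\varphi(x)V(\theta^*(x)).
\end{equation}
In particular, the data and the index determine
\[
q(x)=\lim_{y\downarrow x}\frac{g(y)-g(x)}{\varphi(y)-\varphi(x)},\qquad
D=\rho(g-\varphi q)-c,\qquad Z=\{x\in J:D(x)=0\}.
\]
\item[ii)] If $Z$ is empty, all solutions with index $\theta^*$ agree on $J$. More
generally, any two of them whose speed measures do not charge $Z$ agree on $J$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take any solution with index $\theta^*$.

i) Fix $x\in J_0$. The payoff \eqref{eq:threshold} of $H_x$ is
$(G(x,\theta)-g(x))/\varphi(x)$, and it is at most $V(\theta)$. Thus
\begin{equation}\label{eq:key}
G(x,\theta)-\varphi(x)V(\theta)\leq g(x)\quad\text{for all }\theta\in\Theta,
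\qquad\text{with equality at }\theta=\theta^*(x).
\end{equation}
At this interior maximum the $\theta$-derivative vanishes, which is the first formula
in \eqref{eq:formulae}. The equality is the second. By (F2), $\varphi$ and $g$ are
continuous on $J$.

Put $p=\varphi^+$ and $p_-(x)=p(x-)$. On $I^\circ$ the function $p$ is non-negative,
and strictly increasing by \eqref{eq:ode}, so $p\geq p_->0$. Hence the limit $q$
exists and equals $g^+/p$. It is right-continuous and locally of bounded variation.

ii) It suffices to determine $p$ on $J$ up to a constant factor, because
\begin{equation}\label{eq:sm}
ds=\frac{d\varphi}{p},\qquad dm=\frac{dp}{2\rho\varphi}.
\end{equation}
By \eqref{eq:ode} and the product rule applied to $g^+=pq$,
\[
2(\rho g-c)\,dm=dg^+=p_-\,dq+q\,dp=p_-\,dq+2\rho\varphi q\,dm,
\]
that is,
\begin{equation}\label{eq:first}
p_-\,dq=2D\,dm=\frac{D}{\rho\varphi}\,dp.
\end{equation}
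If $m(Z)=0$, then $dp$ does not charge $Z$. The locally finite measure
$\Lambda=dp/p_-$ on $J$ is then given by
\[
\Lambda=\mathbf 1_{J\setminus Z}\,\frac{\rho\varphi}{D}\,dq,
\]
which is known by i). The continuous part of $d\log p$ is the continuous part
$\Lambda^{\mathrm c}$ of $\Lambda$, and $p(w)/p_-(w)=1+\Lambda(\{w\})$. So for $x<y$
in $J$,
\begin{equation}\label{eq:p}
\frac{p(y)}{p(x)}=e^{\Lambda^{\mathrm c}((x,y])}
\prod_{x<w\leq y}\big(1+\Lambda(\{w\})\big),
\end{equation}
which determines $p$ up to a constant factor.
\end{proof}

In two common situations there is no need to compute $Z$.

\begin{corollary}\label{c:cases}
Let $\theta^*$ be as in Theorem~\ref{t:main}.
\begin{enumerate}
\item[i)] If $c$ is strictly monotone and some solution with index $\theta^*$ is
never killed, then all solutions with index $\theta^*$ agree on $J$.
\item[ii)] Suppose that $c$ is continuous and is not constant on any open subinterval
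of $J$. Then any two solutions with index $\theta^*$ that have a continuous drift and
a continuous positive volatility on $J$ agree on $J$.
\end{enumerate}
\end{corollary}

\begin{proof}
i) Let $c$ be increasing; in the other case the inequalities involving $c$ are
reversed. For the solution that is never killed, put $\gamma=\rho(R-\varphi R^+/p)$,
so that $D=\gamma-c$ on $J$. By \eqref{eq:ode},
$d(p\gamma)=\rho(R\,dp-\varphi\,dR^+)=c\,dp$. For $x<y$ in $J$,
\[
R(x)-\frac{\varphi(x)}{\varphi(y)}R(y)=\E_x\int_0^{H_y}e^{-\rho t}c(X_t)\,dt
\leq\frac{c(y)}{\rho}\Big(1-\frac{\varphi(x)}{\varphi(y)}\Big).
\]
Dividing by the last bracket and letting $y\downarrow x$ gives $\gamma(x)\leq c(x+)$.
Hence, for $x<y$,
\[
p(y)\gamma(y)=p(x)\gamma(x)+\int_{(x,y]}c\,dp<p(y)c(y).
\]
So $D<0$ on $J$, and $Z$ is empty.

ii) Here $m$ has no atoms in $J$, so $D$ is continuous. On an open subinterval of
$Z$, equation \eqref{eq:first} would make $q$ constant, hence also $g-\varphi q$ and
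$c$. So $J\setminus Z$ is open and dense. The coefficients of the two solutions agree
on each of its components by Theorem~\ref{t:main}, and on $J$ by continuity.
\end{proof}

The function $\gamma$ is a discounted reward rate of the kind that appears in the
formula of Karatzas \cite{Kar} for the Gittins index of a diffusion.

\subsection{Necessity of the conditions}

At a zero of $D$ we can make the diffusion both skew and sticky, in such a way that
the two effects cancel in the data.

\begin{proposition}\label{p:sharp}
In the setting of Theorem~\ref{t:main}, suppose that $Z$ is not empty. Then there are
infinitely many solutions with index $\theta^*$, no two of which agree on $J$. They
can be chosen to share $\varphi$, $R$ and $U$ on the whole state space.
\end{proposition}

\begin{proof}
Take a solution $X$ with index $\theta^*$, a point $z\in Z$ and $\lambda>1$. Let
$r(x)=1$ for $x<z$ and $r(x)=\lambda$ for $x\geq z$. Let $\tilde X$ have the boundary
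behaviour of $X$ and
\[
d\tilde s=\frac{ds}{r},\qquad d\tilde m=r_-\,dm+\kappa\,\delta_z,\qquad
\kappa=\frac{(\lambda-1)p(z)}{2\rho\varphi(z)}.
\]
On each side of $z$ we have only renormalised $(s,m)$. So, from any starting point,
$X$ and $\tilde X$ have the same law up to $H_z$.

For $f=\varphi$ or $f=R$, the right derivative with respect to $\tilde s$ is $rf^+$,
and
\[
d(rf^+)=r_-\,df^++(\lambda-1)f^+(z)\,\delta_z.
\]
By the choice of $\kappa$, $(\lambda-1)\varphi^+(z)=2\rho\varphi(z)\kappa$. The
condition $D(z)=0$ says that $\rho R(z)-c(z)=\rho\varphi(z)R^+(z)/p(z)$, which gives
$(\lambda-1)R^+(z)=2(\rho R(z)-c(z))\kappa$. Thus $\varphi$ and $R$ satisfy
\eqref{eq:ode} for $(\tilde s,\tilde m)$ as well.

We check that they are the functions $\tilde\varphi$ and $\tilde R$ that belong to
$\tilde X$. Since $X_0<z$, (F1) gives $\tilde\varphi=\varphi$ to the left of $z$, and
then everywhere by (F3) and continuity. Next, $\E_y[e^{-\rho H_z}]$ is the same for
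both processes and $\tilde m\leq\lambda m+\kappa\delta_z$, while an absorbing
end-point $b$ contributes at most $|c(b)|/\rho$ to \eqref{eq:int}. So (F3) gives
\eqref{eq:int} for $\tilde X$ started at $z$. The strong Markov property at $H_z$
extends this to all starting points, and shows that $w=\tilde R-R$ satisfies
\[
w(x)=w(z)\,\E_x[e^{-\rho H_z}]\qquad(x\in I).
\]
Now $w$ solves the homogeneous equation for $\tilde X$, and equals
$w(z)\varphi/\varphi(z)$ to the left of $z$. By (F3) it does so on all of $I^\circ$.
But $|w|\leq|w(z)|$ and $\varphi$ is strictly increasing, so $w=0$.

It follows that $U$, $M$ and $X^*$ are unchanged. By Lemma~\ref{l:value}, $\tilde X$
is a solution with index $\theta^*$. Different values of $\lambda$ give scale
functions that are not affinely related on $J$.
\end{proof}

\begin{example}\label{ex:sticky}
Let $\rho=1/2$, $X_0=0$, $\Theta=J=(0,\infty)$, $\theta^*(x)=x$ and
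\[
c(x)=\frac{x^2}{2},\qquad G(x,\theta)=x^2+2+e^{(1+\theta)x-x^2/2},\qquad
V(\theta)=2+e^{\theta^2/2}.
\]
Brownian motion has $\varphi(x)=e^x$, $R(x)=x^2+2$ and $U/\varphi=e^{\theta x-x^2/2}$.
It is therefore a solution with index $\theta^*$, and $X^*(\Theta)=J$. The data are
analytic, $V'>0$, and $\log U$ is strictly supermodular. However, $D(x)=1-x$. Taking
$z=1$ and $\lambda=2$ gives a second solution with the same index:
\[
d\tilde s=\big(\mathbf 1_{x<1}+\tfrac12\mathbf 1_{x>1}\big)dx,\qquad
d\tilde m=\big(\mathbf 1_{x<1}+2\cdot\mathbf 1_{x>1}\big)dx+\delta_1.
\]
As a check, the $\tilde s$-derivatives of $\varphi$ and $R$ jump at $1$ by
$e=2\rho\varphi(1)$ and $2=2(\rho R(1)-c(1))$. Both processes belong to the class of
generalised diffusions used in \cite{K}, so this is a counterexample to the
unqualified statement of Theorem~4.16 there.
\end{example}

\begin{example}\label{ex:flat}
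If $V'$ vanishes identically, uniqueness can fail even with smooth coefficients and
strictly monotone $c$. Keep $\rho$, $X_0$, $\Theta$, $J$ and $\theta^*$ as above, and
let
\[
c(x)=\frac x2,\qquad G(x,\theta)=x+e^{x-(x-\theta)^2/2},\qquad V\equiv1.
\]
Take any smooth volatility $\sigma>0$ on $\mathbb R$ that equals $1$ outside a compact
set, and the drift $\alpha=(1-\sigma^2)e^x/(2+2e^x)$. Then $A(x)=x+e^x$ satisfies
$\frac12\sigma^2A''+\alpha A'=\rho A-c$, so $A-R$ solves the homogeneous equation.
Since $\alpha$ is bounded, so is $R(x)-x$. Thus $A-R$ is bounded near $-\infty$ and
positive near $+\infty$, and optional stopping at $H_y$ for large $y$ gives
$A-R=k\varphi$ with $k>0$. Now $G\leq A$, with equality exactly at $x=\theta$. Hence
$U\leq k\varphi$, $X^*(\theta)=\{\theta\}$, and the value is $R(0)+k=A(0)=1$. Every
such $\sigma$ gives a solution with index $\theta^*$.
\end{example}

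\section{Concluding remarks}

Under Assumption~\ref{a:dense}, recovering a diffusion from a consistent index comes
down to the inequality \eqref{eq:key} and the identity \eqref{eq:first}. When $D$ has
no zero, \eqref{eq:sm} and \eqref{eq:p} give the scale function and speed measure on
$J$ explicitly, including atoms and singular parts. When $D$ has a zero, the data do
not determine them. Supermodularity orders the thresholds in the forward problem, but
neither it nor monotonicity of the index is needed for uniqueness. As in
\cite[Theorem~4.16]{K}, consistency of the index is a hypothesis; we have not
characterised the indices for which a solution exists.

\end{document}
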